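\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Convergence Rates for\\ Multivariate Spatial-Temporal Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Yun, Chen and Yao (2020) model $p$ variables, observed at $n$ sites and $T$ times, through a small matrix of latent factors. Their main result is that the spatial and variable loading spaces are estimated at the rate $p^{\gamma}T^{-1/2}$, where $\gamma$ measures the weakness of the factors. We give a short proof of this result and of the four bounds they derive from it, ending with the error of prediction at a new site. All of them come from one elementary inequality: a non-negative definite matrix dominates its $k$-th eigenvalue times the projection on its $k$ leading eigenvectors. No eigenvector perturbation theorem or expansion of a rotation matrix is needed. The loading rate is obtained in mean square and for unbalanced partitions of the sites. The original assumptions are incomplete as printed; we show this by example and supply the missing conditions.
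\end{abstract}

\section{Introduction}

Monitoring networks record many variables at many sites over long periods. \citet{CYCY}, henceforth CYCY, reduce the dimension of such data with the model $Y_t=AX_tB^\top+E_t$. Rows are sites, columns are variables, and the latent matrix $X_t$ has fixed size. The noise is uncorrelated across sites, so it drops out of the covariance between two disjoint groups of sites. CYCY estimate the column spaces of $A$ and $B$ from this covariance. Their Theorems 5.7 and 5.8, which we regard as the main theorem, give the rate of convergence. Their Theorems 5.9--5.12 carry it over to the signal, the re-estimated spatial loadings, the factors and the spatial predictor.

In this paper we prove all six results by one argument. Each estimated loading space is spanned by the $k$ leading eigenvectors of a matrix $\hat G\hat G^\top$, where $\hat G=G+W$ and the columns of $G$ lie in the true space. The projection $\hat P$ on the estimated space satisfies $\sigma_k(\hat G)^2\hat P\preceq\hat G\hat G^\top$. Hence
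\begin{equation}\label{eq:idea}
\sigma_k(\hat G)\,\|U\hat P\|\le\|UW\|\qquad\text{whenever } UG=0 .
\end{equation}
The right side contains no eigenvectors and is linear in the error $W$. Each result follows from a suitable choice of $U$, which may depend on the data.

\subsection{Related works}

Splitting the sites is due to \citet{HYZ}, and \citet{CYC17} is an earlier version of CYCY. The proof of the loading rates in CYCY follows \citet{LYB} and \citet{WLC}. It divides each sample covariance into four parts, passes to sums of products of covariances, estimates their eigenvalues, and applies a perturbation theorem. The later results need the analysis of a random rotation matrix. There are fourteen lemmas in all, and the first two are referred to \citet{WLC} for proof. We know of no later proof for this model.

The closest work in method is \citet{CYZ}. They write the matrix of \citet{WLC} as $\hat G\hat G^\top$, with $\hat G$ an unfolded autocovariance tensor, and apply the theorem of \citet{Wedin}. For their model, with more structure on the noise, they obtain sharper rates. We take the unfolding from them. When $U$ projects on the complement of the true space, \eqref{eq:idea} is the exact-rank case of Wedin's bound; see also \citet[Theorem 5]{LHZ}, and \citet{LW} for related identities used in row-wise bounds. We claim no novelty for the inequality itself. \citet{BN} simplify the theory of principal components in vector factor models. They retain rotation matrices, and bounds on the noise cross-products at a fixed time are among their assumptions.

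\subsection{Contribution}

Our contribution is to leave $U$ free in \eqref{eq:idea}, so that the whole theory becomes four applications of it. In the notation of Sections \ref{sec:est} and \ref{sec:pred} they are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Choice of $U$ & Quantity bounded & Theorems of CYCY\\
\hline
$P_l^\perp$, $P_B^\perp$ & loading spaces & 5.7, 5.8\\
$E_tP_B^\perp$ & signal at time $t$ & 5.9\\
$P_A^\perp$ & re-estimated loadings, factors & 5.10, 5.11\\
$w_l^\top P_l^\perp$ & prediction at a new site & 5.12\\
\hline
\end{tabular}
\end{center}
The main theorem then takes one variance bound and one Kronecker identity. Beyond textbook linear algebra, the only result quoted in any of our proofs is Davydov's covariance inequality.

A subspace perturbation theorem would cover only the first and third rows. Combined with the Cauchy--Schwarz inequality, it loses a factor $p^{\gamma/2}$ in the second row, and a factor growing with the sieve dimension in the fourth. At these two points CYCY treat the estimated loadings as if they were independent of $E_t$, and treat the estimation error as a H\"older function. Our proof needs neither step.

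\subsection{Notation and Organization}

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|\cdot\|_1$ for the $\ell_1$ norm of a vector, $\sigma_k$ for the $k$-th largest singular value, and $\calM(\cdot)$ for the column space. Also $\langle F,H\rangle=\tr(F^\top H)$, $\|F\|_{L^q}=(\E\|F\|_F^q)^{1/q}$, and $P^\perp=I-P$. The order $\preceq$ is that of non-negative definite matrices. Constants $c,C>0$ may change from line to line and do not depend on $n$, $p$, $T$ or $t$.

Sections \ref{sec:model}--\ref{sec:pred} recall the model, the estimators and the predictor. Section \ref{sec:theory} states the results and Section \ref{sec:summary} concludes. The proofs are in the Appendix.

\section{Model}\label{sec:model}

At a site $s\in\calS\subset\RR^2$ and time $t$, the observation is
\[
y_t(s)=\xi_t(s)+\varepsilon_t(s)\in\RR^p,\qquad \xi_t(s)=BX_t^\top a(s).
\]
The $p\times r$ matrix $B$ and the function $a=(a_1,\dots,a_d)^\top$ are deterministic, and $X_t$ is a random $d\times r$ matrix. Stacking the sites $s_1,\dots,s_n$ as rows gives
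\[
Y_t=\Xi_t+E_t,\qquad \Xi_t=AX_tB^\top,\qquad t=1,\dots,T.
\]
Both $X_t$ and $E_t$ have mean zero and covariances that do not depend on $t$, and they are uncorrelated with each other. The rows of $E_t$ are mutually uncorrelated, with covariance matrices $\Sigma_\varepsilon(s_i)$. The sites, and the way they are split below, are non-random. The ranks $d$ and $r$ are fixed and known.

\section{Estimation}\label{sec:est}

The estimators are those of CYCY. We only write them differently.

\subsection{Partitioned spatial and variable loading spaces}

Split the sites into sets $\calS_1,\calS_2$ of sizes $n_1,n_2$, listing $\calS_1$ first. Let $Y_{lt}$ and $A_l$ be the corresponding blocks of rows. The columns of $\hat Q_1$ are $d$ leading orthonormal eigenvectors of
\[
\hat M_1=\sum_{i,j=1}^p\hat\Omega_{ij}\hat\Omega_{ij}^\top,\qquad
\hat\Omega_{ij}=\frac1T\sum_{t=1}^T Y_{1t,\cdot i}\,Y_{2t,\cdot j}^\top .
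\]
Exchanging the two sets gives $\hat M_2$ and $\hat Q_2$. The same construction on the transposed blocks, with $r$ eigenvectors, gives $\hat M_B$ and $\hat Q_B$. It uses two disjoint sets of $\lfloor n/2\rfloor$ sites each, for which we keep the same symbols.

Placing the columns of all the $\hat\Omega_{ij}$ side by side shows that $\hat M_j=\hat G_j\hat G_j^\top$ for $j\in\{1,2,B\}$, where
\begin{equation}\label{eq:unfold}
\hat G_1=\frac1T\sum_{t=1}^T Y_{1t}\otimes\vect(Y_{2t})^\top,\qquad
\hat G_B=\frac1T\sum_{t=1}^T Y_{1t}^\top\otimes\vect(Y_{2t})^\top,
\end{equation}
and $\hat G_2$ is $\hat G_1$ with the sets exchanged. Put $\hat P_j=\hat Q_j\hat Q_j^\top$. Let $P_1,P_2,P_A,P_B$ be the orthogonal projections on $\calM(A_1),\calM(A_2),\calM(A),\calM(B)$.

\subsection{Signal matrix and spatial loading space}

With $\hat\Pi=\diag(\hat P_1,\hat P_2)$ and $\Pi=\diag(P_1,P_2)$, the signal estimator is
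\[
\hat\Xi_t=\hat\Pi\,Y_t\hat P_B .
\]
The columns of $\hat Q_A$ are $d$ leading orthonormal eigenvectors of
\[
\hat M_A=\frac1T\sum_{t=1}^T(\hat\Xi_t\hat Q_B)(\hat\Xi_t\hat Q_B)^\top=\hat G_A\hat G_A^\top,
\qquad \hat G_A=T^{-1/2}(\hat\Xi_1,\dots,\hat\Xi_T).
\]
Put $\hat P_A=\hat Q_A\hat Q_A^\top$. The factor estimator is $\hat Z_t=\hat Q_A^\top\hat\Xi_t\hat Q_B$.

\subsection{Distances and identification}

For projections $P$ and $\hat P=\hat Q\hat Q^\top$ of rank $k$, the distance of CYCY is $\calD(\hat P,P)=\{1-\tr(P\hat P)/k\}^{1/2}$. The model determines an orthonormal basis $Q$ of the true space only up to rotation. Using the polar decomposition, we choose it so that $Q^\top\hat Q$ is symmetric with eigenvalues $c_i\in[0,1]$. Since $\sum_i(1-c_i)\le\sum_i(1-c_i^2)=k-\tr(P\hat P)$,
\begin{equation}\label{eq:dist}
\|\hat Q-Q\|_F^2\le\|\hat P-P\|_F^2=2k\,\calD(\hat P,P)^2=2\|P^\perp\hat P\|_F^2\le 2k\|P^\perp\hat P\|_2^2 .
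\end{equation}
This defines $Q_1,Q_2,Q_A,Q_B$. With $Z_t=Q_A^\top\Xi_tQ_B$ we have $\Xi_t=Q_AZ_tQ_B^\top$.

\section{Prediction}\label{sec:pred}

To predict at a new site $s_0$, CYCY fit a function from a linear sieve space $\Theta_n$ to each column of $\hat Q_A$ and evaluate it at $s_0$. The fit is linear, so the vector of fitted values is $\hat Q_A^\top w$, where the weights $w\in\RR^n$ depend only on the sites and the sieve. The predictor is
\begin{equation}\label{eq:pred}
\hat\xi_t(s_0)=\hat Q_B\hat Z_t^\top\hat Q_A^\top w=\tilde\Xi_t^\top w,
\qquad\text{where }\tilde\Xi_t=\hat P_A\hat\Xi_t .
\end{equation}

\section{Asymptotic properties}\label{sec:theory}

Let $n,p,T\to\infty$. The main theorem uses only the first three assumptions.

\begin{assumption}\label{as:mix}
\textbf{Alpha-mixing.} For some $\nu>2$ and all $n,p$, the strong mixing coefficients of $\{(X_t,E_t)\}$ are bounded by a non-increasing sequence $\alpha(h)$ with $\sum_{h\ge0}\alpha(h)^{1-2/\nu}<\infty$.
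\end{assumption}

\begin{assumption}\label{as:mom}
\textbf{Moments.} Each entry of $X_t$ and $E_t$ has $L^{2\nu}$ norm at most $C$. Moreover $\E X_tX_t^\top\succeq cI_d$ and $\E X_t^\top X_t\succeq cI_r$.
\end{assumption}

\begin{assumption}\label{as:str}
\textbf{Factor strength.} For some $\gamma\in[0,1]$, the $r$ singular values of $B$ are of exact order $p^{(1-\gamma)/2}$. For each set of sites used in Section \ref{sec:est}, the $d$ singular values of $A_l$ are of exact order $n_l^{1/2}$. The functions $a_j$ are bounded by $C$.
\end{assumption}

\begin{assumption}\label{as:noise}
\textbf{Noise strength.} $\max_i\|\Sigma_\varepsilon(s_i)\|_2\le C$.
\end{assumption}

\begin{assumption}\label{as:sieve}
\textbf{Sieve approximation.} The fit is stable and reproduces the sieve: $\|w\|_1\le C$, and $\sum_iw_ig(s_i)=g(s_0)$ for all $g\in\Theta_n$. Each $a_j$ is within $CJ_n^{-\kappa}$ of $\Theta_n$ in the supremum norm.
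\end{assumption}

Assumption \ref{as:str} is contained in Assumptions 5.4--5.6 of CYCY. The others differ from the printed ones in four respects.

\emph{Factors.} Assumption 5.2 of CYCY prints the moment exponent as $2$ but refers to the mixing exponent. It is $2\nu$ in Condition 2 of both \citet{CYC17} and \citet{WLC}. The lower bounds in Assumption \ref{as:mom} exclude redundant rows and columns of $X_t$, which would leave the loading spaces unidentified. CYCY impose rank conditions for this purpose in their Section 3. We allow $\Var(\vect X_t)$ to be singular.

\emph{Dependence of the noise.} CYCY impose mixing only on $X_t$, and only second-order conditions on $E_t$. The main theorem is then false, even for white noise. Take $d=r=1$, $A=\one_n$, $B=\one_p$, $n_1=n_2$ and $\varepsilon_t(s_i)=2\theta_t\eta_i\one_p$, where all the $X_t,\theta_t,\eta_i$ are independent random signs. The printed assumptions hold with $\gamma=0$. Let $u_l$ and $v_l$ be the unit vectors along $\one_{n_l}$ and $(\eta_i)_{s_i\in\calS_l}$. All the $\hat\Omega_{ij}$ coincide, and
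\[
(n_1n_2)^{-1/2}\hat\Omega_{ij}=u_1u_2^\top+4v_1v_2^\top+o_p(1),\qquad u_l^\top v_l=o_p(1).
\]
So $\hat Q_1$ is asymptotically orthogonal to $A_1$. We therefore extend to the noise the mixing and moment conditions placed on the factors. Serial correlation and dependence between noise and factors remain allowed. The proof of the main theorem is not tied to this choice; see the remark that follows it.

\emph{Size of the noise.} CYCY assume that $\Var(\vect E_t)$ has bounded entries, but their proof of Theorem 5.9 uses a bounded spectral norm, which is Assumption \ref{as:noise}. It cannot be dropped. With $A$ and $B$ as above, let $\varepsilon_t(s_i)=\eta_{ti}\one_p$, with all $X_t,\eta_{ti}$ independent standard normal. Given the data, $X_t$ is normal with variance $1/(n+1)$. Hence no estimator has $(np)^{-1/2}\|\hat\Xi_t-\Xi_t\|_2=o_p(n^{-1/2})$, which their Theorem 5.9 would give when $T/n\to\infty$.

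\emph{The sieve.} CYCY leave the fitting rule and the design unspecified, and quote the supremum-norm theory of spline projections in \citet[Chapter 12]{Sch}. Assumption \ref{as:sieve} spells out these properties. Its last part is the usual consequence of their $\kappa$-H\"older condition, with $J_n$ counting basis functions per coordinate. Theorem \ref{thm:pred} also gives a bound that needs no assumption on the sieve.

\medskip
Theorem \ref{thm:main} is the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:mix}--\ref{as:str}, for $j\in\{1,2,B\}$ and any sizes $n_1,n_2$,
\[
\E\,\calD(\hat P_j,P_j)^2+\E\|\hat Q_j-Q_j\|_F^2\le Cp^{2\gamma}T^{-1}.
\]
In particular, both errors are $O_p(p^\gamma T^{-1/2})$.
\end{theorem}

This gives Theorems 5.7 and 5.8 of CYCY. Their rate for $j=1,2$ is
\[
\big(n_1n_2^{-1}p^\gamma+n_1^{-1}n_2p^\gamma+p^{2\gamma}\big)^{1/2}T^{-1/2},
\]
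and its first two terms turn out to be unnecessary.

The remaining results hold for any non-random choice of $t\in\{1,\dots,T\}$, under the conditions
\begin{equation}\label{eq:regime}
n_1\asymp n_2\asymp n,\qquad p^\gamma T^{-1/2}\to0 .
\end{equation}
CYCY state these conditions in their Theorems 5.9 and 5.10, from which they deduce 5.11 and 5.12. As they do, put $\Delta_{npT}=p^\gamma T^{-1}+(np)^{-1}$.

\begin{theorem}\label{thm:signal}
Under Assumptions \ref{as:mix}--\ref{as:noise} and \eqref{eq:regime},
\[
\frac1{np}\|\hat\Xi_t-\Xi_t\|_F^2=O_p(\Delta_{npT}),\qquad
\frac1{npT}\sum_{\tau=1}^T\|\hat\Xi_\tau-\Xi_\tau\|_F^2=O_p(\Delta_{npT}).
\]
\end{theorem}

\begin{theorem}\label{thm:re}
Under Assumptions \ref{as:mix}--\ref{as:noise} and \eqref{eq:regime},
\[
\|\hat Q_A-Q_A\|_F=O_p\big(p^\gamma T^{-1/2}+n^{-1/2}p^{(\gamma-1)/2}\big),\qquad
\frac1{np}\|\hat Z_t-Z_t\|_F^2=O_p(\Delta_{npT}).
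\]
\end{theorem}

\begin{theorem}\label{thm:pred}
Under Assumptions \ref{as:mix}--\ref{as:noise} and \eqref{eq:regime}, for any non-random weights $w$,
\[
\frac1p\|\hat\xi_t(s_0)-\xi_t(s_0)\|_2^2
=O_p\big(p^{-\gamma}\|A^\top w-a(s_0)\|_2^2+\|w\|_1^2\,\Delta_{npT}\big).
\]
Under Assumption \ref{as:sieve} as well, this is $O_p(J_n^{-2\kappa}p^{-\gamma}+\Delta_{npT})$.
\end{theorem}

The Frobenius norm of a matrix bounds the spectral norm of each of its blocks. So Theorem \ref{thm:signal} gives Theorem 5.9 of CYCY, Theorem \ref{thm:re} gives their 5.10 and 5.11, and Theorem \ref{thm:pred} gives their 5.12. No relation among $n$, $p$ and $T$ is needed beyond \eqref{eq:regime}.

\section{Summary}\label{sec:summary}

The six error bounds of CYCY follow from inequality \eqref{eq:idea} and second-moment calculations. The argument rests on the exact low rank of the population cross-covariance, which is what makes $UG=0$. We do not claim that the rates are optimal, or that the conditions placed on the noise are the weakest possible.

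\appendix
\section{Proofs}

\subsection{Factor loadings}

\begin{lemma}\label{lem:key}
Let $\hat G=G+W$, and let $\hat P$ project on $k$ leading eigenvectors of $\hat G\hat G^\top$. If $UG=0$, then, in the spectral and in the Frobenius norm,
\begin{equation}\label{eq:key}
\big(\sigma_k(G)-\|W\|_2\big)\,\|U\hat P\|\le\|UW\| .
\end{equation}
In particular, if $P$ is an orthogonal projection with $PG=G$, then
\begin{equation}\label{eq:sin}
\sigma_k(G)\,\|P^\perp\hat P\|_2\le2\|W\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Multiply $\sigma_k(\hat G)^2\hat P\preceq\hat G\hat G^\top$ by $U$ on the left and $U^\top$ on the right. Use $U\hat G=UW$, and take the largest eigenvalue or the trace. Since $\sigma_k(\hat G)\ge\sigma_k(G)-\|W\|_2$, this gives \eqref{eq:key}. For \eqref{eq:sin}, take $U=P^\perp$ and use $\|P^\perp\hat P\|_2\le1$.
\end{proof}

The inequality of \citet{Dav} states that real random variables $f,f'$, whose $\sigma$-fields have strong mixing coefficient $\alpha$, satisfy $|\Cov(f,f')|\le8\alpha^{1-2/\nu}\|f\|_{L^\nu}\|f'\|_{L^\nu}$ \citep[Corollary A.2]{HH}. Its vector form is due to \citet{DP}. We include a proof by the classical device of Gaussian averaging.

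\begin{lemma}\label{lem:cov}
Let Assumption \ref{as:mix} hold. Let $F$ and $H$ be random matrices of the same size, one determined by the process up to some time and the other by the process from $h\ge0$ steps later onward. Then
\begin{equation}\label{eq:cov}
|\E\langle F,H\rangle-\langle\E F,\E H\rangle|\le C\alpha(h)^{1-2/\nu}\|F\|_{L^\nu}\|H\|_{L^\nu}.
\end{equation}
If each $F_\tau$ is a function of $(X_\tau,E_\tau)$, then for any finite set $I$ of times,
\begin{equation}\label{eq:sum}
\E\Big\|\sum_{\tau\in I}(F_\tau-\E F_\tau)\Big\|_F^2\le C|I|\max_\tau\|F_\tau\|_{L^\nu}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $g$ be an independent matrix of independent standard normals. The difference in \eqref{eq:cov} equals $\E_g\Cov(\langle g,F\rangle,\langle g,H\rangle)$. Apply Davydov's inequality for fixed $g$, then Cauchy--Schwarz in $g$, and note that
\[
\E_g\|\langle g,F\rangle\|_{L^\nu}^2\le\big(\E_g\E|\langle g,F\rangle|^\nu\big)^{2/\nu}=C_\nu\|F\|_{L^\nu}^2 .
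\]
For \eqref{eq:sum}, expand the square and sum \eqref{eq:cov} over pairs of times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $G_j=\E\hat G_j$ and $W_j=\hat G_j-G_j$. We bound $W_1$ from above and $G_1$ from below.

By Assumptions \ref{as:mom} and \ref{as:str} and Minkowski's inequality, $\|y_t(s_i)\|_{L^{2\nu}}^2\le Cp$ and $\|Y_{2t}\|_{L^{2\nu}}^2\le Cn_2p$. Row $i$ of $\hat G_1$ is the time average of $y_t(s_i)^\top\otimes\vect(Y_{2t})^\top$, whose squared $L^\nu$ norm is at most $Cn_2p^2$ by Cauchy--Schwarz. So \eqref{eq:sum} gives
\begin{equation}\label{eq:W}
\E\|\text{row $i$ of }W_1\|_2^2\le Cn_2p^2/T,\qquad \E\|W_1\|_F^2\le Cn_1n_2p^2/T .
\end{equation}

The two sets of sites are disjoint, so the noise does not contribute to the mean of \eqref{eq:unfold}:
\[
G_1=A_1K\,(B\otimes B\otimes A_2)^\top,\qquad K=\E\big[X_t\otimes\vect(X_t)^\top\big].
\]
Each column of $\E X_tX_t^\top$ is a sum of $r$ columns of $K$. Thus $KL=\E X_tX_t^\top\succeq cI_d$ for a fixed zero-one matrix $L$, and $\sigma_d(K)$ is bounded away from zero. Since $A_1$ and $B\otimes B\otimes A_2$ have full column rank,
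\begin{equation}\label{eq:G}
\sigma_d(G_1)\ge\sigma_d(A_1)\,\sigma_d(K)\,\sigma_r(B)^2\,\sigma_d(A_2)\ge c\sqrt{n_1n_2}\;p^{1-\gamma}.
\end{equation}

As $P_1G_1=G_1$, we may insert \eqref{eq:W} and \eqref{eq:G} in \eqref{eq:sin}. This gives $\E\|P_1^\perp\hat P_1\|_2^2\le Cp^{2\gamma}/T$, and \eqref{eq:dist} finishes the case $j=1$. The case $j=2$ is symmetric.

For $j=B$, the matrix $\hat G_B$ is a rearrangement of the entries of the matrix $\hat G_1$ formed from the same sites. So $W_B$ obeys the second bound in \eqref{eq:W}. Also
\[
G_B=B\,\E\big[X_t^\top\otimes\vect(X_t)^\top\big](A_1\otimes B\otimes A_2)^\top .
\]
Using $\E X_t^\top X_t\succeq cI_r$, we get the bound \eqref{eq:G} for $\sigma_r(G_B)$ and conclude as before.
\end{proof}

\noindent\emph{Remark.} Mixing and higher moments were used only to bound $\|W_j\|_2$. Now $\|W_1\|_2^2\le\sum_{i,j}\|\hat\Omega_{ij}-\E\hat\Omega_{ij}\|_2^2$, and likewise for $W_2$ and $W_B$. So \eqref{eq:sin} and \eqref{eq:G} also give Theorems 5.7 and 5.8 of CYCY under any other conditions on the noise that make their covariance estimates (their Lemma A.2) valid.

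\subsection{Signal matrix}

From now on assume \eqref{eq:regime} and Assumptions \ref{as:mix}--\ref{as:noise}. Put
\[
\delta=p^\gamma T^{-1/2},\qquad\lambda^2=np^{1-\gamma}.
\]
Then $n\le\lambda^2$, $np/\sqrt T=\lambda^2\delta$, $np\Delta_{npT}=\lambda^2\delta^2+1$ and $\E\|\Xi_t\|_F^2\le C\lambda^2$. The lower bound \eqref{eq:G} is now $c\lambda^2$, while $\|W_j\|_F=O_p(\lambda^2\delta)=o_p(\lambda^2)$. By \eqref{eq:key}, with probability tending to one,
\begin{equation}\label{eq:transfer}
\|U\hat P_j\|_F\le C\lambda^{-2}\|UW_j\|_F\qquad\text{for $j\in\{1,2,B\}$ and all $U$ with }UP_j=0 .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $R_t=E_tP_B^\perp\hat P_B$. Then $\|R_t\|_F^2$ and $T^{-1}\sum_\tau\|R_\tau\|_F^2$ are both $O_p(\lambda^2\delta^2)$.
\end{lemma}

\begin{proof}
Put $N_\tau=E_\tau^\top E_\tau$. Then $\E N_\tau=\sum_i\Sigma_\varepsilon(s_i)\preceq CnI$ and $\|N_\tau\|_{L^\nu}\le Cnp$. By \eqref{eq:sum} and Theorem \ref{thm:main},
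\[
\frac1T\sum_\tau\|R_\tau\|_F^2\le\Big\|\frac1T\sum_\tau N_\tau\Big\|_2\|P_B^\perp\hat P_B\|_F^2
=O_p\big(n+np/\sqrt T\big)\,O_p(\delta^2)=O_p(\lambda^2\delta^2).
\]

For a single $t$, take $U=E_tP_B^\perp$ in \eqref{eq:transfer}. It suffices to show that $\|UW_B\|_F=O_p(\lambda^3\delta)$. We use the standard device of removing a block of times around $t$. Let $h=\lceil\sqrt T\,\rceil$, and split the sum defining $W_B$ as $V_-+V_0+V_+$, over $\tau\le t-h$, $|\tau-t|<h$ and $\tau\ge t+h$. The terms averaged in $\hat G_B$ have $L^\nu$ norm at most $Cnp$, so \eqref{eq:sum} gives
\[
\|V_\pm\|_F=O_p(\lambda^2\delta),\qquad\|V_0\|_F=O_p(T^{-1/4}\lambda^2\delta).
\]
Since $\|E_t\|_F=O_p(\sqrt{np})$ and $\sqrt{np}\,T^{-1/4}=\lambda\sqrt\delta$, we have $\|UV_0\|_F=O_p(\lambda^3\delta)$.

For $V=V_-$ or $V=V_+$, write
\[
\|UV\|_F^2=\|V\|_F^2\,\langle N_t,D\rangle,\qquad D=P_B^\perp VV^\top P_B^\perp/\|V\|_F^2,
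\]
with $D=0$ if $V=0$. Here $D\succeq0$ and $\|D\|_F\le\tr D\le1$. Also $D$ depends only on times at least $h$ steps to one side of $t$. Monotonicity and summability give $\alpha(h)^{1-2/\nu}\le C/h$. Hence, by \eqref{eq:cov},
\[
\E\langle N_t,D\rangle\le\langle\E N_t,\E D\rangle+Cnp/h\le Cn+C\lambda^2\delta\le C\lambda^2 .
\]
As $\langle N_t,D\rangle\ge0$, Markov's inequality gives $\|UV\|_F=O_p(\lambda^3\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signal}]
Since $\Pi\Xi_t=\Xi_t=\Xi_tP_B$,
\[
\hat\Xi_t-\Xi_t=\hat\Pi R_t+\hat\Pi\,Y_tP_B(\hat P_B-P_B)+(\hat\Pi-\Pi)Y_tP_B+\Pi E_tP_B .
\]
Therefore
\[
\|\hat\Xi_t-\Xi_t\|_F\le\|R_t\|_F+\rho\,\|Y_tP_B\|_F+\|\Pi E_tP_B\|_F,
\]
where $\rho=\|\hat P_B-P_B\|_2+\|\hat\Pi-\Pi\|_2$ does not depend on $t$ and is $O_p(\delta)$ by Theorem \ref{thm:main}. The rows of $E_t$ are uncorrelated, so $\Var(\vect E_t)\preceq CI$. The projections $P_B\otimes\Pi$ and $P_B\otimes I_n$ are non-random, of ranks $2dr$ and $nr$. Hence
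\[
\E\|\Pi E_tP_B\|_F^2\le C,\qquad\E\|Y_tP_B\|_F^2\le C(\lambda^2+n)\le C\lambda^2 .
\]
By Markov's inequality and Lemma \ref{lem:noise}, both $\|\hat\Xi_t-\Xi_t\|_F^2$ and its time average are $O_p(\lambda^2\delta^2+1)$.
\end{proof}

\subsection{Spatial loading matrix re-estimation}

\begin{proof}[Proof of Theorem \ref{thm:re}]
Let $G_A=T^{-1/2}(\Xi_1,\dots,\Xi_T)$, so that $P_AG_A=G_A$. Theorem \ref{thm:signal} gives $\|\hat G_A-G_A\|_F=O_p(\lambda\delta+1)$. Also
\[
G_AG_A^\top\succeq\sigma_r(B)^2A\Big(\frac1T\sum_\tau X_\tau X_\tau^\top\Big)A^\top .
\]
The average in parentheses is $\E X_tX_t^\top+o_p(1)$ by \eqref{eq:sum}, and $A^\top A=A_1^\top A_1+A_2^\top A_2\succeq cnI$. So $\sigma_d(G_A)\ge c\lambda$ with probability tending to one. By \eqref{eq:sin} and \eqref{eq:dist},
\begin{equation}\label{eq:QA}
\|\hat Q_A-Q_A\|_F\le\|\hat P_A-P_A\|_F=O_p(\delta+\lambda^{-1}),
\end{equation}
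which is the first claim. The second follows from
\[
\|\hat Z_t-Z_t\|_F\le\|\hat\Xi_t-\Xi_t\|_F+\big(\|\hat Q_A-Q_A\|_2+\|\hat Q_B-Q_B\|_2\big)\|\Xi_t\|_F=O_p(\lambda\delta+1).\qedhere
\]
\end{proof}

\subsection{Sieve approximation and spatial prediction}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
By \eqref{eq:pred},
\begin{equation}\label{eq:split}
\hat\xi_t(s_0)-\xi_t(s_0)=BX_t^\top\big(A^\top w-a(s_0)\big)+(\tilde\Xi_t-\Xi_t)^\top w .
\end{equation}
The first term has squared norm $O_p(p^{1-\gamma})\|A^\top w-a(s_0)\|_2^2$. The second is linear in $w$, so in bounding it we may assume $\|w\|_1=1$.

By Theorem \ref{thm:signal} and \eqref{eq:QA},
\[
\|\tilde\Xi_t-\Xi_t\|_F\le\|\hat\Xi_t-\Xi_t\|_F+\|\hat P_A-P_A\|_2\|\Xi_t\|_F=O_p(\lambda\delta+1),
\]
and in particular $\|\tilde\Xi_t\|_F=O_p(\lambda)$. Since $\lambda\delta+1=o(\lambda)$, the preceding proof shows that $\sigma_d(\hat G_A)>0$ with probability tending to one. On that event $\calM(\hat Q_A)\subset\calM(\hat G_A)\subset\calM(\hat\Pi)$, so $\tilde\Xi_t=\hat\Pi\tilde\Xi_t$. Put $v=\Pi^\perp w$. Then $v^\top\Xi_t=0$, and
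\begin{equation}\label{eq:two}
w^\top(\tilde\Xi_t-\Xi_t)=(\Pi w)^\top(\tilde\Xi_t-\Xi_t)+(v^\top\hat\Pi)\,\tilde\Xi_t .
\end{equation}

For $l=1,2$, let $w_l$ and $v_l=P_l^\perp w_l$ be the blocks of $w$ and $v$ on $\calS_l$. The rows of $A_l$ are bounded, so
\[
\|P_lw_l\|_2\le\frac{\|A_l^\top w_l\|_2}{\sigma_d(A_l)}\le\frac C{\sqrt n},
\qquad\|v_l\|_1\le1+\sqrt n\,\|P_lw_l\|_2\le C .
\]
The row bound in \eqref{eq:W} now gives $\E\|v_l^\top W_l\|_2\le Cp\sqrt{n/T}=C\lambda^2\delta/\sqrt n$. Taking $U=v_l^\top$ in \eqref{eq:transfer}, we get $\|v^\top\hat\Pi\|_2=O_p(\delta/\sqrt n)$. Both terms of \eqref{eq:two} therefore have squared norm $O_p\big((\lambda^2\delta^2+1)/n\big)=O_p(p\Delta_{npT})$. With \eqref{eq:split}, this proves the first claim.

Under Assumption \ref{as:sieve}, for every $g\in\Theta_n$ the $j$-th entry of $A^\top w-a(s_0)$ is unchanged when $a_j$ is replaced by $a_j-g$. Its absolute value is thus at most $(1+\|w\|_1)\inf_{g\in\Theta_n}\|a_j-g\|_\infty\le CJ_n^{-\kappa}$. This proves the second claim.
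\end{proof}

\end{document}
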